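# How Near-Optimal Is Monotonic SERPT? Tight Bounds for Bursty and Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotonic SERPT (M-SERPT) is a simple preemptive policy for jobs whose unknown sizes are drawn i.i.d. from a known distribution. Scully, Harchol-Balter, and Scheller-Wolf proved that it is a 5-approximation for mean response time in the M/G/1, and conjectured that its true ratio is 2. We determine how far this guarantee can be improved, in two directions.

First, it does not extend to arbitrary renewal arrivals. Consider GI/GI/1 queues whose mean residual interarrival time never exceeds $b$ times the mean interarrival time. At every fixed load below 1, M-SERPT's worst-case ratio over these queues is $\Theta(b)$.

Second, the conjecture is false. M-SERPT's ratio in the M/G/1, over all loads and size distributions, is exactly a constant $C_*$ given by an explicit deterministic supremum, and $2.073<C_*\le 2.08$.

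## 1 Introduction

Suppose a scheduler knows the distribution of job sizes but not the sizes themselves. With Poisson arrivals, the Gittins policy minimizes mean response time [4, 8]. Scully, Harchol-Balter, and Scheller-Wolf [1] proposed a simpler rule, M-SERPT, which ranks each job by the largest expected remaining size it has had so far. They showed that its approximation ratio in the M/G/1 lies between 2 and 5, and conjectured that it is 2.

The definition of M-SERPT does not mention the arrival process. One might therefore hope to improve both the model and the constant:

> Does the guarantee survive without Poisson arrivals? With Poisson arrivals, can the constant be lowered to 2?

We give examples showing that both answers are no, and we match each example with an upper bound.

### 1.1 Challenges

Without Poisson arrivals, the optimal policy is unknown and the response time formulas used in [1] are unavailable. To show that our example is tight, we must compare M-SERPT with an arbitrary policy without computing the response time of either.

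With Poisson arrivals, the difficulty is precision. The proof in [1] combines four bounds that are tight on different instances. An exact ratio requires treating waiting and residence time together. It also requires bounding what Gittins gains by letting a job's rank decrease.

### 1.2 Contributions

- At every load $\rho\in(0,1)$, we construct GI/GI/1 queues of burstiness at most $b$ (Definition 2.1) in which M-SERPT and SERPT lose a factor $\Omega(b)$, with the constant depending on $\rho$ (Section 4).
- We prove $E[T_{\rm MS}]\le153\,E[T_*]+25b\,E[X]$ for arrivals of burstiness at most $b$, where $X$ is the job size and $T_*$ the optimal response time (Section 5).
- We prove that M-SERPT's ratio in the M/G/1 is exactly $C_*>2.073$ (Sections 6–8).
- We show that for time-varying Poisson arrivals, a constant ratio holds up to peak load 1 and no further. We also find the exact M/G/1 ratio, about 2.069, of foreground-background (FB) for sizes with increasing mean residual lifetime (IMRL) (Section 9).

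### 1.3 Related Work

The closest work is [1], whose bounds of 2 and 5 are the best published ones we know of. We use its hills and valleys, and the size distribution in Section 4 adapts its three-point example.

Scully, Grosof, and Harchol-Balter [5] prove a ratio of at most 2 in the heavy-traffic limit, for a fixed distribution from a class with finite variance. Our M/G/1 examples do not contradict this, because their distributions vary with the load.

Hong and Scully [6] bound the additive suboptimality of Gittins under renewal arrivals, and we borrow their parameter $A_{\max}$. Their results do not cover M-SERPT.

Aalto and Ayesta [7] showed that FB can be suboptimal for IMRL sizes. The loss is bounded by a factor of 5 in [1] for strictly IMRL sizes.

Several tools come from elsewhere. Counting jobs by integrating work is the idea of the WINE identity [3, 4]. Fractional response time is a standard lower bound in online scheduling [12]. Our burstiness condition is an in-expectation form of Cruz's constraint [10]. Lemma 5.3 is a pair-counting argument in the spirit of Alon and Yuster [11].

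## 2 System Model and Preliminaries

Jobs arrive at times $t_1\le t_2\le\cdots$ to a unit-speed server, and preemption is free. Sizes $X_1,X_2,\dots$ are i.i.d. copies of $X>0$, independent of the arrival times, with tail $\bar F$ and finite mean $\mu$. Atoms are allowed. We assume that the SERPT and Gittins rank functions are piecewise monotonic, as they are in [1].

A policy knows $\bar F$ and each job's *age*, meaning its attained service. It learns a size only when the job completes.

For $n$ jobs, $E[T]$ is the expected average response time. For a GI/GI/1 queue with arrival rate $\lambda$ and load $\rho=\lambda\mu<1$, it is the upper limit of the expected average over the first $n$ jobs. We write $E[T_*]$ for the infimum over policies. Subscripts MS and G denote M-SERPT and Gittins.

### 2.1 Ranks, Hills, and Valleys

Let $e(a)=E[(X-a)^+]$. SERPT and M-SERPT serve a job of least rank, with ties broken first-come, first-served (FCFS). Their ranks at age $a$ are, respectively,
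$$r(a)=e(a)/\bar F(a),\qquad R(a)=\sup_{a'\le a}r(a').$$

A *valley* is a maximal open interval $(y,z)$ on which $R$ is constant. All other ages are *hill ages*, including 0 and the maximum size $a_{\max}\le\infty$. The function $r$ is right-continuous and has no downward jumps. Hence $r=R$ at hill ages below $a_{\max}$, and $R=r(y)$ throughout a valley $(y,z)$.

The *$a$-truncated queue* is a work-conserving queue with the same arrivals and with sizes $\min\{X_j,a\}$. Let $W_a(t)$ be its workload. Under every policy,
$$\sum_{j\text{ present at }t}\big(\min\{X_j,a\}-\text{age of }j\big)^+\ \ge\ W_a(t).\tag{2.1}$$
Under M-SERPT, equality holds when $a$ is a hill age, because no job is served past age $a$ while a job of age below $a$ is present.

### 2.2 Burstiness

**Definition 2.1.** Let $b\ge1$. The arrivals have *burstiness at most $b$* if, for all stopping times $\sigma\le\sigma'$ of the arrival process with $\sigma'-\sigma$ bounded,
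$$E[\text{number of arrivals in }[\sigma,\sigma']]\le E[\sigma'-\sigma]/\mu+b.$$

A Poisson process with time-varying rate at most $1/\mu$ satisfies this with $b=1$.

A renewal process with interarrival time $A>0$ and $\rho\le1$ satisfies it with $b=\lambda A_{\max}$, where
$$A_{\max}=\sup_{t\ge0} E[A-t\mid A>t].$$
To see this, apply Wald's identity between the first arrival at or after $\sigma$ and the first arrival after $\sigma'$. The latter overshoots $\sigma'$ by at most $A_{\max}$ in expectation. In particular, $b=1$ whenever $A$ is new better than used in expectation.

## 3 Key Ideas

Rare huge jobs can cause M-SERPT to set aside a job that is almost certainly about to finish. The job then waits until all younger jobs are cleared.

With Poisson arrivals, this mistake limits its own cost. The huge jobs must carry substantial load to mislead M-SERPT, so the young jobs leave spare capacity and are cleared quickly. In a burst, young jobs can occupy the whole server, and the mistake lasts as long as the burst does. This gives the factor $b$.

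The M/G/1 example starts from a different observation. Take $\lambda=1$ and a unit exponential size truncated at $\log D$. The mean numbers of jobs under FB and FCFS are, respectively,
$$2D-2-\log D\qquad\text{and}\qquad D-1/D-\log D.$$
At $D=13$, their ratio exceeds 2.069. We can make M-SERPT imitate FB here by filling the unused capacity with rare huge jobs. Their own delay would dilute the ratio, so we give them the same structure on a larger scale, and repeat. Optimizing the repeated piece gives $C_*$.

## 4 Lower Bound under Bursty Arrivals

**Theorem 4.1.** For each $\rho\in(0,1)$ there is $c_\rho>0$ with the following property. For every $b\ge1$, some GI/GI/1 queue with load $\rho$ and $\lambda A_{\max}\le b$ satisfies
$$E[T_{\rm MS}]\ge c_\rho\, b\,E[T_*].$$
The same holds for SERPT.

*Proof.* For $b<3$, take any M/G/1 queue. Otherwise let $k=\lfloor b\rfloor$ and
$$X=\begin{cases}k&\text{w.p. }1/2\\k+1&\text{w.p. }1/2-1/k\\k+1+k^2&\text{w.p. }1/k,\end{cases}\qquad
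A=\begin{cases}k&\text{w.p. }1-1/k\\k+d&\text{w.p. }1/k.\end{cases}$$
Then $\mu=2k+1/2$. Setting $d=k(\mu/\rho-k)$ makes the load $\rho$. Since $k^2\le d\le k/\lambda$, we have $\lambda A_{\max}\le k$.

*Step 1 (M-SERPT and SERPT).* Under both policies, ages below $k$ have rank at most $2k+1/2$, and age $k$ has rank $2k+1$. So no job passes age $k$ while the latest arrival is less than $k$ time units old.

A job of size greater than $k$ therefore stays at least until $k$ time units into the next long interarrival gap. This takes expected time $k^2$. Hence $E[T]\ge k^2/2$.

*Step 2 (a better policy).* Use two FCFS levels split at age $k+1$, with preemptive priority for the first.

The wait in the first level is stochastically at most the maximum of a random walk with steps $\xi=k+1-A$. Let $\omega=1-1/(2k)$. Then $\omega^d\le1/2$, so $E[\omega^{-\xi}]\le1$. By the supermartingale maximal inequality, the wait exceeds $t$ with probability at most $\omega^t$. The mean time in the first level is thus at most $2k+(k+1)$.

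In the second level, all jobs but one have remaining size $k^2$. Its mean population is therefore at most $1+E[W]/k^2$, where $W$ is the total workload. Kingman's bound on FCFS waiting time [9] gives
$$E[W]\le\rho\,\frac{\lambda(\operatorname{Var}A+\operatorname{Var}X)}{2(1-\rho)}+\frac{\lambda E[X^2]}2=O(k^2),$$
because $\lambda=\Theta(1/k)$ and both $\operatorname{Var}A$ and $E[X^2]$ are $O(k^3)$. By Little's law, the second level adds $O(k)$ to mean response time.

Hence $E[T_*]=O(k)$, with a constant depending only on $\rho$. ∎

## 5 Upper Bound under Bursty Arrivals

**Theorem 5.1.** Suppose the arrivals have burstiness at most $b$. For any finite number of jobs, and for any GI/GI/1 queue with $\rho<1$,
$$E[T_{\rm MS}]\le153\,E[T_*]+25b\mu .$$

Since $E[T_*]\ge\mu$, this matches Theorem 4.1 up to a factor depending only on $\rho$. We have not optimized the constants.

Throughout this section we scale so that $\mu=1$ and consider $n$ jobs. Let $S_{\rm MS}$ and $S_*$ be the expected total response times of M-SERPT and the optimum.

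### 5.1 Two Lower Bounds on the Optimum

For $s\in(0,1)$, let $z_s=\inf\{a:r(a)>1/s\}$, or $a_{\max}$ if there is no such age. This is a positive hill age, and
$$s<1/R(a)\ \Longrightarrow\ z_s>a\ \Longrightarrow\ s\le1/r(a).\tag{5.1}$$
Define
$$w(a)=E\int W_a(t)\,dt,\qquad \Omega=\int_0^1w(z_s)\,ds .$$

Next, consider a work-conserving queue fed only by the jobs $i\ne j$ with $X_i<a$. Let $\gamma_j(a)$ be the time this queue needs, starting at $t_j$, to accumulate $a/2$ units of idle time. The function $\Gamma(a)=\sum_jE[\gamma_j(a)]$ is nondecreasing.

**Lemma 5.2.** We have $\Omega\le S_*$ and $\int_0^1e(z_s)\Gamma(z_s)\,ds\le2S_*$.

*Proof.* Apply (2.1) at $z_s$ and integrate over $s$. By (5.1), the expected contribution of a job of age $a$ is
$$\int_0^1\frac{(e(a)-e(z_s))^+}{\bar F(a)}\,ds\le\frac{e(a)}{\bar F(a)\,r(a)}=1.$$
Integrating over time proves the first claim.

For the second, (5.1) gives $\int e(z_s)\mathbf 1(z_s>a)\,ds\le\bar F(a)$ for every $a$. Since $\Gamma$ is nondecreasing, the integral in the lemma is at most $E[\Gamma(X)]=E\sum_j\gamma_j(X_j)$.

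Under any policy, the number of jobs present is at least
$$\sum_{j\text{ present}}\frac{\text{remaining size of }j}{X_j}=\int_0^\infty\frac{\text{remaining work of jobs of size}\le x}{x^2}\,dx .$$
Preemptive shortest-job-first minimizes the integrand for every $x$. Under that policy, job $j$ has at least half of its size remaining for time $\gamma_j(X_j)$. So every policy has total response time at least $\frac12\sum_j\gamma_j(X_j)$. ∎

### 5.2 A Counting Lemma

**Lemma 5.3.** Let $f$ be a nondecreasing map of $\{1,\dots,n+1\}$ to itself with $f(j)>j$ for $j\le n$. Its $k$th iterate satisfies
$$\sum_j(f^k(j)-j)\le(2k+1)\sum_j(f(j)-j).$$

*Proof.* Put $c_1=1$, $c_{m+1}=f(c_m)$, and $n_m=c_{m+1}-c_m$. If $c_m\le j<c_{m+1}$, then $f(j)\ge c_{m+1}$ and $f^k(j)\le c_{m+k+1}$.

The sum on the right is therefore at least $Q=\sum_m n_m(n_m+1)/2$. The sum on the left is at most
$$Q+\sum_mn_m(n_{m+1}+\dots+n_{m+k})\le Q+k\sum_mn_m^2\le(2k+1)Q.\qquad∎$$

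Each of the next two lemmas works in one truncated queue, with the following notation.

- $Y_j$ is the truncated size of job $j$, and $\bar Y$ is its mean.
- $V_j$ is the work of earlier jobs that job $j$ finds on arrival.
- $I(t)$ is the cumulative idle time, and $I_j=I(t_j)$.
- For $h>0$, $f_h(j)$ is the least $i>j$ with $I_i-I_j\ge h$, or $n+1$ if there is none.

Lemma 5.3 applies to $f_h$, and $f_{kh}\le f_h^k$.

### 5.3 Time to Reach a Hill Age

Let $H(a)=\sum_jE[\text{time job }j\text{ takes to reach age }a\mid X_j>a]$.

**Lemma 5.4.** For every hill age $a\in(0,a_{\max})$,
$$e(a)H(a)\le5e(a)\Gamma(a)+15w(a)+25bn .$$

*Proof.* Work in the $a$-truncated queue, where $\bar Y=1-e(a)$. We apply Definition 2.1 conditionally on all the sizes.

*Step 1 (work found by arrivals).* Serve the queue FCFS. For $0<\xi<Y_j$, the piece of job $j$ at age $\xi$ stays for time $V_j+\xi$. Integrating these stays over all pieces gives $\int W_a\,dt$. Integrating the number of later jobs that arrive during each stay gives $\sum_iV_i$. Definition 2.1 therefore implies
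$$E\sum_iV_i\le w(a)+bn.\tag{5.2}$$

*Step 2 (halving the job).* Let $\beta_j(h)$ be the time needed, starting at $t_j$, to accumulate $h$ units of idle time. Then
$$\beta_j(h)=h+V_j+\sum_{j\le i<f_h(j)}Y_i .$$
The event $i<f_h(j)$ does not depend on $Y_i$, so the sum has mean $\bar Y\,E[f_h(j)-j]$.

If $Y_j$ is raised to $a$, the truncated queue still empties within time $\beta_j(a)$ of $t_j$. By then, M-SERPT has brought job $j$ to age $a$. Lemma 5.3 with $k=2$ now gives
$$H(a)\le\sum_jE[\beta_j(a)]\le5\sum_jE[\beta_j(a/2)].\tag{5.3}$$

*Step 3 (removing the large jobs).* Let $\sigma=t_j+\gamma_j(a)$ and $\sigma'=t_j+\beta_j(a/2)$, so that $\sigma\le\sigma'$. Let $K_j$ count the jobs $i>j$ with $t_i<\sigma$, and let $q=\Pr(X\ge a)$. Subtracting the work balances of the two queues yields
$$\sigma'-\sigma\le V_j+Y_j+a\,\#\{i>j:t_i<\sigma,\ X_i\ge a\}+\sum_{\sigma\le t_i<\sigma'}Y_i .$$
For $i>j$, the events $t_i<\sigma$ and $t_i<\sigma'$ do not depend on $X_i$. So the third term has mean $aqE[K_j]$. By Definition 2.1, the last term has mean at most $\bar Y(E[\sigma'-\sigma]+b)$. Hence
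$$e(a)E[\sigma'-\sigma]\le E[V_j]+aqE[K_j]+1+b.\tag{5.4}$$

Now serve the truncated queue with priority for jobs of size below $a$. If $X_j\ge a$, then each of the $K_j$ arrivals finds at least $a/2$ of job $j$ remaining. Since $K_j$ is independent of $X_j$, this gives $aq\sum_jE[K_j]\le2E\sum_iV_i$.

Summing (5.4) and using (5.2), we obtain
$$e(a)\sum_jE[\beta_j(a/2)]\le e(a)\Gamma(a)+3w(a)+5bn.$$
Combining this with (5.3) proves the lemma. ∎

### 5.4 Time Spent in a Valley

**Lemma 5.5.** Let $(y,z)$ be a valley, let $\ell=(e(y)-e(z))/\bar F(y)$, and let $B=W_z-W_y$. Then
$$\ell\;E\int\mathbf 1(B(t)>0)\,dt\le127\,\big(w(z)-w(y)\big).$$

*Proof.* Condition on the arrival times and work in the $y$-truncated queue. Call job $j$ *long* if $X_j>y$, which has probability $q=\bar F(y)$. Let $L_j=\min\{X_j,z\}-Y_j$, and let $L$ have the law of $L_j$ for a long job. Then $E[L]=\ell$.

For $y\le a<z$,
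$$\frac{e(a)-e(z)}{\bar F(a)}=r(a)\Big(1-\frac{e(z)}{e(a)}\Big)\le r(y)\Big(1-\frac{e(z)}{e(y)}\Big)=\ell .$$
So the mean residual life of $L$ never exceeds $\ell$, which gives $E[L^2]\le2\ell^2$.

The process $B$ jumps by $L_j$ at $t_j$. It falls at unit rate when $W_y=0<B$, and is otherwise constant. Let $B_j$ be the value that job $j$ finds.

*Step 1 (a doubling bound).* Let $\Lambda(h)=\sum_jE[f_h(j)-j\mid j\text{ long}]$. We claim that for integers $k\ge1$,
$$\Lambda(kh)\le k(2k+1)\Lambda(h).\tag{5.5}$$

Let $\nu_j$ be the law of $f_h(j)$ given that $j$ is long. We first show that these laws increase stochastically with $j$. Compare $(Y_j,Y_{j+1})=(y,Y)$ with $(Y,y)$. Writing $d=t_{j+1}-t_j$, the two workloads just after job $j+1$ arrives satisfy
$$(V_j+y-d)^++Y\le(V_j+Y-d)^++y .$$
The second arrangement therefore accumulates no more idle time after $t_{j+1}$ than the first does after $t_j$, as required.

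By quantile coupling, there is a random nondecreasing map $\phi$ with $\phi(j)\sim\nu_j$ and $\phi(n+1)=n+1$. Let $\phi_1,\dots,\phi_k$ be independent copies.

Condition on $j$ being long and follow the iterates $f_h(j),f_h^2(j),\dots$. The event that a given iterate equals $i\le n$ depends only on jobs before $i$. It also forces $V_i=0$, since $I_i>I_{i-1}$. Because $f_h(i)$ is nondecreasing in $V_i$ and $Y_i$, the next iterate is conditionally dominated by $\nu_i$.

By induction, $f_h^k(j)$ is stochastically at most $\phi_k\circ\dots\circ\phi_1(j)$. Now apply Lemma 5.3 to $f=\max_m\phi_m$, and use $f(j)-j\le\sum_m(\phi_m(j)-j)$. This proves (5.5).

*Step 2 (what arrivals see).* Write $\Sigma=\sum_iE[B_i]$. Work in $B$ is served only during idle time, so
$$B_i\ge\sum_{j<i}\big(L_j-(I_i-I_j)\big)^+ .$$
Given that $j$ is long, $L_j$ is independent of $I$. Also $E[(L-\ell/2)^+]\ge\ell/2$. Hence
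$$\Sigma\ge\tfrac12 q\ell\,\big(\Lambda(\ell/2)-n\big).\tag{5.6}$$

If $B_i>0$, charge $i$ to the last long job $j<i$. There are two cases.

- If $B_j>\ell$, we use that a long job is charged at most $1/q$ times in expectation, whatever $B_j$ is. These charges total at most $\sum_j\Pr(B_j>\ell)\le\Sigma/\ell$ in expectation.
- If $B_j\le\ell$, then $I_i-I_j<\ell+L_j$. These charges total at most $qE[\Lambda(\ell+L)]$ in expectation.

Apply (5.5) with $h=\ell/2$ and $k=\lceil2+2L/\ell\rceil$. We have
$$E[k(2k+1)]\le E[(3+2L/\ell)(7+4L/\ell)]\le63.$$
Together with (5.6), this gives
$$\sum_i\Pr(B_i>0)\le127\,\Sigma/\ell+63nq.\tag{5.7}$$

*Step 3 (from arrivals to time).* Let $\psi$ be a function with $\psi(0)=0$. The product $W_y\,\psi(B)$ starts and ends at zero. Equating its total decrease with the sum of its jumps gives
$$\int\psi(B)\,dt=\int\psi(B)\,dI+\sum_iY_i\psi(B_i)+\sum_i(V_i+Y_i)\big(\psi(B_i+L_i)-\psi(B_i)\big).$$

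Let $Z=E\sum_{i\text{ long}}(V_i+y)$, so that $Z\ge nq\bar Y$. Note that $\int\mathbf 1(B>0)\,dI=\sum_iL_i$ and $\int B\,dI\ge\sum_iL_i^2/2$. Taking $\psi(B)=\mathbf 1(B>0)$ and then $\psi(B)=B$ yields
$$E\int\mathbf 1(B>0)\,dt\le nq\ell+\bar Y\sum_i\Pr(B_i>0)+Z,$$
$$w(z)-w(y)\ge nq\ell^2/2+\bar Y\Sigma+\ell Z .$$
By (5.7), the first right-hand side is at most $nq\ell+127\bar Y\Sigma/\ell+64Z$. This is at most $127/\ell$ times the second. ∎

### 5.5 Proof of Theorem 5.1

Count each job of age $a$ in two parts, $r(a)/R(a)$ and $1-r(a)/R(a)$. By (5.1), the first part satisfies
$$\frac{r(a)}{R(a)}\le\int_0^1\mathbf 1(a<z_s)\Big(\frac{e(a)-e(z_s)}{\bar F(a)}+\frac{e(z_s)}{\bar F(a)}\Big)ds .$$
The first fraction is the job's expected remaining work below age $z_s$. The second is $r(z_s)$ times the probability that its size exceeds $z_s$, or zero if $z_s=a_{\max}$.

Sum over jobs and integrate over time. By equality in (2.1) and Lemmas 5.2 and 5.4, the first parts contribute at most
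$$\Omega+\int_0^1e(z_s)H(z_s)\,ds\le26S_*+25bn .$$

The second part is zero at hill ages. Inside a valley $(y,z)$, it is at most $1-e(z)/e(y)=\ell/r(y)$. At most one job is inside a given valley, and only when $B>0$. By Lemma 5.5, the second parts contribute at most
$$127\sum_{\text{valleys}}\frac{w(z)-w(y)}{r(y)}\le127\,\Omega\le127S_* .$$
The first inequality holds because the valleys with $s<1/r(y)$ are disjoint subintervals of $[0,z_s]$. Thus $S_{\rm MS}\le153S_*+25bn$.

For a GI/GI/1 queue, stop the arrivals after job $n$. This changes only the last busy period, so the renewal-reward theorem and Fatou's lemma give $\liminf S_{\rm MS}/n\ge E[T_{\rm MS}]$. Any policy for the full queue can be simulated on the first $n$ jobs, so $\limsup S_*/n\le E[T_*]$. ∎

## 6 The Exact Ratio in the M/G/1

Arrivals are Poisson in Sections 6–8. For a partition $\mathbf x$ given by $1=x_0<\dots<x_n=D$, define
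$$M(\mathbf x)=\sum_i\int_{x_{i-1}}^{x_i}\frac{2x-x/x_i}{x_i}\,dx,\qquad G(\mathbf x)=1-\frac1D+\sum_i\int_{x_{i-1}}^{x_i}\frac{x-1}{x_i}\,dx .$$
Let $C_*=\sup M(\mathbf x)/G(\mathbf x)$, taken over all $D>1$ and all partitions.

**Theorem 6.1.** Over all M/G/1 queues with $\rho<1$,
$$\sup\frac{E[T_{\rm MS}]}{E[T_{\rm G}]}=C_*,\qquad\text{and}\qquad 2.073<C_*\le2.08 .$$
The supremum is approached by size distributions with finite support.

We prove the lower bound in Section 7, the upper bound in Section 8, and the numerical estimates in Appendix A. By Little's law, it suffices to compare mean numbers of jobs $E[N]$.

### 6.1 Load Coordinates

Let $\varepsilon=1-\rho$. Represent age $a$ by the point
$$v=\bar\rho(a)=\varepsilon+\lambda e(a)\in[\varepsilon,1],$$
which decreases as a job ages. Define
$$p(v)=\lambda\bar F(a),\qquad U(v)=\int_v^1\frac{u}{p(u)}\,du .$$
Then $da=-dv/p(v)$ and $r(a)=(v-\varepsilon)/p(v)$.

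The function $p$ is nondecreasing and left-continuous, and it vanishes exactly at $\varepsilon$. Conversely, every such function describes an M/G/1 queue with load $1-\varepsilon$ and $\lambda=p(1)$.

### 6.2 Monotonic Policies

Any policy with a nondecreasing rank function has its own hills and valleys. Let $g$ agree with $p$ at hill points and be affine across each valley. Let $v^+$ be the upper endpoint of the valley containing $v$, with $v^+=v$ at hill points.

**Lemma 6.2.** For M-SERPT, for FB, and for any monotonic policy when $X$ is bounded,
$$E[N]=\int_{[\varepsilon,1)}\frac{U(v)}{v^2}\,dg(v)+\int_\varepsilon^1\Big(1-\frac{g(v)}{p(v)}\Big)\frac{dv}{v^+}.\tag{6.1}$$

*Proof.* Let $\tau(a)=\int_0^a\lambda t\bar F(t)\,dt$. By [1, Propositions 4.7 and 4.8], which specialize [2, Theorem 5.5], a job of size $x$ has mean response time
$$\frac{\tau(z)}{\bar\rho(y)\bar\rho(z)}+\frac{x}{\bar\rho(y)}.\tag{6.2}$$
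Here $(y,z)$ is the valley with $y<x\le z$ if there is one, and otherwise $y=z=x$.

Since $U=\tau+av$, expression (6.2) equals $U/v^2$ when $y=z=x$. On these sizes $dg=\lambda\,dF$, so the two formulas agree there.

Now take a valley on which $g$ has slope $\theta$. Note that $\tau(z)<\infty$, since an unbounded M-SERPT valley forces $r$ to be bounded. Because $U/v^2=-\frac{d}{dv}(\tau/v)$, the valley contributes
$$\theta\Big(\frac{\tau(z)}{\bar\rho(z)}-\frac{\tau(y)}{\bar\rho(y)}\Big)$$
to the first integral in (6.1). By Fubini's theorem, it contributes
$$\frac1{\bar\rho(y)}\int_y^z(p-g)\,da=\frac1{\bar\rho(y)}\Big(\int_{(y,z]}\lambda x\,dF(x)-\theta\big(\tau(z)-\tau(y)\big)\Big)$$
to the second. These add up to the integral of (6.2) against $\lambda\,dF$ over $(y,z]$. ∎

For M-SERPT, $g(v)/(v-\varepsilon)$ equals $1/R$ at hill points and is monotonic across each valley. Inside a valley, $g\le(v-\varepsilon)/R\le p$. Hence
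$$g\le p,\qquad g(v)/v\text{ is nondecreasing}.\tag{6.3}$$

An interval's contribution to (6.1) is unchanged if we rescale the $v$ axis, or rescale $p$ and $g$ together, with $U$ rescaled accordingly.

### 6.3 Gittins

For $\theta>0$, let $m_\theta(v)$ minimize $p(u)-\theta u$ over $u\in[\varepsilon,v]$. The minimizer is unique for almost every $\theta$.

**Lemma 6.3.**
$$E[N_{\rm G}]=\int_\varepsilon^1\frac{dv}{p(v)}\int_0^\infty\frac{v-m_\theta(v)}{m_\theta(1)}\,d\theta .$$

*Proof.* A job's *$\theta$-work* is the service it needs until it completes or its Gittins rank exceeds $1/\theta$. Let $S_\theta(a)$ be its mean at age $a$, and let $\mathcal W_\theta$ be the total $\theta$-work in the system. We use three known facts.

- The WINE identity states that $E[N]=\int_0^\infty E[\mathcal W_\theta]\,d\theta$ [3, 4].
- Stopping when the rank exceeds $1/\theta$ minimizes $\theta E[\text{service}]+\Pr(\text{job unfinished})$ [3, 4]. In our coordinates, this says $S_\theta(a)=(v-m_\theta(v))/p(v)$.
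- Under Gittins, $E[\mathcal W_\theta]=\lambda\int\bar F(a)S_\theta(a)\,da\,/\,(1-\lambda S_\theta(0))$. This is the relevant-work formula of [2].

Substituting the second fact into the third, and the third into the first, proves the lemma. ∎

## 7 Lower Bound in the M/G/1

*Proof that the ratio is at least $C_*$.* Fix a partition $\mathbf x$, an integer $K$, and a small $\eta>0$. Let $\delta=1/D$ and $\varepsilon=\delta^{K+1}$.

For $0\le k\le K$, call $(\delta^{k+1},\delta^k]$ *stage $k$*. Cut each stage $k<K$ into left-open *steps* at the points $\delta^{k+1}x_i$ and $\delta^{k+1}(1+\eta)$. Stage $K$ is a single step. On the $i$th step from the bottom of stage $k$, with upper endpoint $u$, set
$$p=\eta^k(1+\eta)^i(u-\varepsilon).$$
For small $\eta$, this describes a size distribution with finite support.

A job enters that step with SERPT rank $\eta^{-k}(1+\eta)^{-i}$, and its rank falls within the step. The entry ranks strictly increase with age. So the valleys of M-SERPT are exactly the steps.

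We compare M-SERPT with the monotonic policy $\pi$ whose valleys are the stages.

Rescale stage $k<K$ to $(1,D]$, divide $p$ by $\eta^k\delta^{k+1}$, and let $\eta\to0$. On earlier stages, the rescaled $p$ tends to infinity, so $U(D)\to0$. Also $p(1)\to0$.

The stage's limiting contributions to (6.1) therefore depend on $k$ and $K$ only through the rescaled value of $\varepsilon$, which is $\delta^{K-k}$. They are continuous in this value on $[0,\delta]$. When it is zero, we have $p=x_i$ on $(x_{i-1},x_i]$ and $U(x)=\int_x^Du\,du/p(u)$, and the contributions are as follows.

- For M-SERPT, $g(x)=x$ on $(1,D]$, and the shrinking bottom step becomes a unit jump of $g$ at 1. The contribution is
$$U(1)+\int_1^D\frac{U}{x^2}\,dx+\int_1^D\Big(1-\frac xp\Big)\frac{dx}p=\int_1^D\frac{x+(x-1)+(1-x/p)}{p}\,dx=M(\mathbf x).$$
- For $\pi$, $g(x)=\theta(x-1)$ with $\theta=D/(D-1)$. The contribution is
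$$\theta\int_1^D\frac{x-1}p\,dx+\frac1D\int_1^D\Big(1-\frac{\theta(x-1)}p\Big)dx=G(\mathbf x).$$

The limiting contribution of stage $K$ is finite and depends only on $D$. Letting $\eta\to0$ and then $K\to\infty$ therefore gives
$$E[N_{\rm MS}]=KM(\mathbf x)+o(K),\qquad E[N_{\rm G}]\le E[N_\pi]=KG(\mathbf x)+o(K).$$
Taking the supremum over $\mathbf x$ completes the proof. ∎

## 8 Upper Bound in the M/G/1

The example separates its stages so widely that they do not interact. We now show that interaction cannot increase the ratio.

Let $c$ be the greatest convex minorant of $p$ on $[\varepsilon,1]$. Then $c\le g\le p$. Since $p$ is lower semicontinuous, the set $\{c<p\}$ is a disjoint union of open intervals $(\alpha,\beta)$, which we call *blocks*. On each block, $c$ is affine and meets $p$ at both ends. Write $\Delta=p(\beta)-p(\alpha)$.

### 8.1 What Gittins Gains from Decreasing Ranks

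**Lemma 8.1.**
$$E[N_{\rm G}]\ge\int_\varepsilon^1\frac U{v^2}\,dc+\sum_{\text{blocks}}\Big[\frac1\beta\int_\alpha^\beta\Big(1-\frac cp\Big)dv-\frac{\Delta\,U(\beta)}{2\beta^2}\Big].$$

*Proof.* Up to null sets, $m_\theta(1)<u$ exactly when $\theta<c'(u)$. Split the inner integral of Lemma 6.3 at $\theta=c'(v)$.

*Step 1 (small $\theta$).* Here $m_\theta(v)=m_\theta(1)$, so
$$\int_0^{c'(v)}\Big(\frac v{m_\theta(1)}-1\Big)d\theta=v\int_\varepsilon^v\frac{c'(u)}{u^2}\,du .$$
Integrating against $dv/p(v)$ gives the first term of the lemma.

*Step 2 (large $\theta$).* We discard this nonnegative part unless $v$ lies in a block $(\alpha,\beta)$. Let
$$h_v(\theta)=\max_{u\le v}\big(p(v)-p(u)-\theta(v-u)\big)=\int_\theta^\infty\big(v-m_{\theta'}(v)\big)\,d\theta' .$$
The second equality follows by differentiating in $\theta$, since left-continuity gives $h_v(\infty)=0$. Note that $h_v(c'(v))=p(v)-c(v)$.

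For $\theta>c'(v)$ we have
$$\frac1{m_\theta(1)}=\frac1\beta-\int_\beta^1\mathbf 1(\theta>c'(u))\frac{du}{u^2}.$$
So the large-$\theta$ part equals
$$\frac{p(v)-c(v)}\beta-\int_\beta^1h_v(c'(u))\frac{du}{u^2}.$$
It remains to prove two inequalities, the first for every $\theta$ at least the slope of the block:
$$\int_\alpha^\beta\frac{h_v(\theta)}{p(v)}\,dv\le\frac\Delta{2\theta},\qquad\int_\beta^1\frac{du}{u^2c'(u)}\le\frac{U(\beta)}{\beta^2}.$$

*Step 3 (the first inequality).* For such $\theta$, the maximum defining $h_v$ may be taken over $[\alpha,v]$. Hence
$$d(v):=p(v)-p(\alpha)-h_v(\theta)=\min_{\alpha\le u\le v}\big(p(u)-p(\alpha)+\theta(v-u)\big).$$
This function is nondecreasing and Lipschitz, with values in $[0,\Delta]$. Its right derivative is $\theta$ wherever $h_v>0$. Also $h_v/p\le h_v/(h_v+d)\le1-d/\Delta$. The integral is therefore at most
$$\frac1\theta\int_0^\Delta\Big(1-\frac t\Delta\Big)dt=\frac\Delta{2\theta}.$$

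*Step 4 (the second inequality).* Convexity gives $c(u)\le uc'(u)$. At points $u\ge\beta$ outside blocks, it follows that $u/p\ge\beta^2/(u^2c')$.

On a block $(\alpha',\beta')$ above $\beta$ with slope $\theta'$, we have $p\le\theta'\beta'$. Therefore
$$\int_{\alpha'}^{\beta'}\frac{u\,du}p\ge\frac{\alpha'(\beta'-\alpha')}{\theta'\beta'}\ge\beta^2\int_{\alpha'}^{\beta'}\frac{du}{u^2\theta'} .$$
Adding these bounds proves the second inequality. ∎

### 8.2 Comparing One Block

*Proof that the ratio is at most $C_*$.* Let $C=C_*$ and $\kappa=C-2$, which is positive by Appendix A.

Outside the intervals $[\alpha,\beta)$, we have $c=g=p$ and the measures $dc$ and $dg$ coincide. There, (6.1) and the bound of Lemma 8.1 agree. So it suffices to compare their contributions on one block.

Rescale so that $\beta=p(\beta)=1$. Write $\alpha=\delta=1/D$ and $p(\delta)=\eta\delta$, so that $\Delta=1-\eta\delta$. Split
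$$U(v)=U_0+\int_v^1\frac{u\,du}{p(u)},$$
where the constant $U_0$ comes from ages before the block.

*Step 1 (terms containing $U_0$).* In the bound for Gittins, these total $U_0\Delta(1/\delta-1/2)$. For M-SERPT, (6.3) gives $g(v)\le v$, so
$$\int_{[\delta,1)}\frac{dg}{v^2}=1-\frac\eta\delta+2\int_\delta^1\frac{g}{v^3}\,dv\le\frac{2-\delta-\eta}\delta\le2\Delta\Big(\frac1\delta-\frac12\Big).$$
The last inequality uses $\delta(2-\delta)\le1$. These terms therefore have ratio at most 2.

*Step 2 (the remaining terms).* Put $x=v/\delta$. By Fubini's theorem, the remaining terms are the integrals over $(\delta,1)$ of
$$J_{\rm G}=1+\frac{x-1-\eta v}{p},\qquad J_{\rm MS}=\frac1p\Big(v\int_{[\delta,v)}\frac{dg(u)}{u^2}+\frac{p-g}{v^+}\Big).$$

Replace $v^+$ by $\min\{v^+,1\}$. This can only increase $J_{\rm MS}$, and it preserves $g(v^+)=p(v^+)$. Let $s=\min\{p(v)/v,\ p(v^+)/v^+\}$. By (6.3) and the monotonicity of $p$,
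$$g(u)\le su\ \text{ for }u\le v,\qquad\eta\le s\le1,\qquad\frac1{v^+}\le\frac sp\le\frac1v .$$
Integrating by parts as in Step 1 gives
$$J_{\rm MS}\le\frac{s(1-v/v^+)+2s(x-1)-\eta x}{p}+\frac1{v^+}.$$
Consequently,
$$J_{\rm MS}-CJ_{\rm G}\le\frac sp\Big(1-\frac v{v^+}-\kappa(x-1)\Big)+\frac{\eta x}p(C\delta-1)+\frac1{v^+}-C.\tag{8.1}$$

If $C\delta>1$, drop the $\kappa$ term and use $\eta/p\le s/p\le1/v$. The right-hand side is then at most $1/v-1/\delta\le0$, and we are done. So assume $C\delta\le1$, and drop the $\eta$ term.

*Step 3 (reduction to a partition).* What remains of (8.1) is linear in $s/p$. It is largest at $s/p=1/v$ where the first parenthesis is nonnegative, and at $s/p=1/v^+$ elsewhere. Set $\zeta(x)=x$ in the first case and $\zeta(x)=v^+/\delta$ in the second. Then
$$\int_\delta^1(J_{\rm MS}-CJ_{\rm G})\,dv\le\int_1^D\varphi(x,\zeta(x))\,dx,\tag{8.2}$$
where
$$\varphi(x,\zeta)=\frac{2-x/\zeta-\kappa(x-1)}{\zeta}-\frac CD.$$

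The first parenthesis in (8.1) decreases across each valley. So there are countably many disjoint intervals on which $\zeta$ equals the interval's upper endpoint, and $\zeta(x)=x$ elsewhere.

Keep the first $m$ of these intervals as cells of a partition $\mathbf x_m$, and cut the rest of $[1,D]$ into cells of length at most $1/m$. By bounded convergence, the right-hand side of (8.2) is the limit of
$$\sum_i\int_{x_{i-1}}^{x_i}\varphi(x,x_i)\,dx=M(\mathbf x_m)-C\,G(\mathbf x_m).$$
This is nonpositive by the definition of $C_*$. ∎

## 9 Additional Implications

### 9.1 Time-Varying Poisson Arrivals

**Corollary 9.1.** Consider the first $n$ arrivals of a Poisson process with rate $\lambda(t)$.

- If $\lambda(t)\mu\le1$ for all $t$, then M-SERPT is a 178-approximation.
- For every fixed $\rho>1$, there are instances with $\lambda(t)\mu\equiv\rho$ on which its ratio is at least a constant times $\sqrt n$.

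*Proof.* The first claim is Theorem 5.1 with $b=1$.

For the second, let $n$ be large, $\lambda=1$, and $q=(\rho-1)/(2\rho)$. Let $X$ equal $1$ with probability $1-q$ and $1+1/n$ with probability $q-n^{-2}$. Otherwise, let it take the value of order $n^2$ that makes $\mu=\rho$. Then $r(1)=2\rho>r(0)$, so 1 is a hill age.

By Donsker's theorem, with probability bounded away from zero, $t_i<i-1$ for all $n/2\le i\le n$. On this event, a job of age below 1 is present throughout $[t_{\lceil n/2\rceil},t_n]$. No job of size above 1 that arrives in this interval leaves before $t_n$. So M-SERPT's expected total response time is at least a constant times $n^2$.

Now use two FCFS levels split at age $1+1/n$. By Doob's maximal inequality, each job spends $O(\sqrt n)$ expected time in the first level. In expectation, $1/n$ jobs reach the second level. Each stays no longer than the total work of all jobs, whose conditional mean is $O(n^2)$. The expected total response time is thus $O(n^{3/2})$. ∎

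### 9.2 The Exact Ratio of FB for IMRL Sizes

FB always serves the jobs of least age, and IMRL means that $r$ is nondecreasing.

**Corollary 9.2.** Over M/G/1 queues with IMRL sizes and $\rho<1$,
$$\sup\frac{E[T_{\rm FB}]}{E[T_{\rm G}]}=\sup_{D>1}\frac{2D-2-\log D}{D-1/D-\log D}\approx2.069 .$$
SERPT's approximation ratio in the M/G/1 is at least this number.

*Proof.* Let $C>2$ be the supremum on the right. For FB we have $g=p$ and $v^+=v$, and IMRL implies (6.3). So Section 8.2 applies with $\zeta(x)=x$. The right-hand side of (8.2) becomes
$$(2D-2-\log D)-C(D-1/D-\log D)\le0 .$$

For the lower bound, repeat Section 7 with $p(v)=\eta^k(1+\eta v)(v-\varepsilon)$ on stage $k$. Now $r$ is strictly increasing, so SERPT and FB coincide. The limiting stage has $p(x)=x$, and the two contributions are $2D-2-\log D$ and $D-1/D-\log D$. ∎

## 10 Conclusion

M-SERPT's constant-factor guarantee extends to arrivals of bounded burstiness, and its worst-case loss grows linearly with that bound. In the M/G/1, the constant can be lowered from 5 to $C_*$ and no further, so it cannot reach the conjectured 2.

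Two questions remain open here. One is the exact M/G/1 ratio at each fixed load. The other is the exact ratio of SERPT, whose rank can decrease and is not covered by Lemma 6.2.

## A Numerical Bounds on $C_*$

*Lower bound.* Take $D=14$, keep $[8,14]$ as one cell, and refine $[1,8]$ indefinitely. Then
$$\frac MG\to\frac{14-\log8+891/98}{13/14+7-\log8+30/7}>2.073 .$$

*Upper bound.* For any $C=2+\kappa$ with $\kappa\ge0$, we have $M-CG=\sum_i\int\varphi(x,x_i)\,dx$, with $\varphi$ as in (8.2). On the $i$th cell, put $\sigma=1-x/x_i$. Then
$$\varphi(x,x_i)-\varphi(x,x)=\kappa\sigma\Big(1-\frac1x\Big)-\frac{\sigma^2}x .$$

Let $m$ be the cell's midpoint and $t$ the largest value of $\sigma$ on it. By Chebyshev's integral inequality and Jensen's inequality, the average of this difference over the cell is at most
$$\frac{\kappa(m-1)t/2-t^2/3}m\le\frac{3\kappa^2}{16}\cdot\frac{(m-1)^2}m .$$
Since $(x-1)^2/x$ is convex, summing over cells gives $M-CG\le f_\kappa(D)$, where
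$$f_\kappa(D)=(1+\kappa)\log D-2+\frac{2+\kappa}D-\kappa D+\frac{3\kappa^2}{16}\int_1^D\frac{(x-1)^2}x\,dx .$$

For $D\le50$, take $f=f_{0.08}$. The cubic
$$D^2f'(D)=0.0012\,D(D-1)^2-0.08D^2+1.08D-2.08$$
is negative at 1, positive at 14, negative at 15, and eventually positive. So the only interior local maximum of $f$ lies in $(14,15)$. It is negative, because $f(14)<-0.03$ and $f'<0.01$ on that interval. Since $f(1)=0$ and $f(50)<-0.3$, we conclude that $M\le2.08\,G$.

For $D\ge50$, the bound $x_i\le D$ gives $G\ge(D-1/D)/2$. Taking $\kappa=0$,
$$M-2G\le\log D-2+2/D\le0.04\,(D-1/D)\le0.08\,G .$$
Hence $C_*\le2.08$. ∎
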